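# Halo Inequality: Query Time Polynomial in the Dimension for Combinatorial Nearest Neighbor Search on Random Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A combinatorial search algorithm may only ask which of two database items is more similar to a given query. Known query bounds for such algorithms are polynomial in the disorder constant or the expansion rate. Both are exponential in the dimension, so these bounds are polylogarithmic only up to dimension $O(\log\log n)$.

We introduce the *halo inequality*, a relaxation of the disorder inequality that also applies when queries and items are objects of different kinds. We give an algorithm, Halowalk, whose query time is polynomial in the halo constant. It serves queries whose ranking is close to a reference ranking seen in preprocessing. We prove that the halo constant is $O(d^{3/2})$ for any finite family of similarity functions on $\mathbb R^d$ with convex upper level sets and null level sets, if the items are independent samples from a density within a constant factor of a log-concave one.

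As a consequence, take an arbitrary unknown norm in dimension $d\le\log n$, and $n$ random items with density bounded above and below on a convex body. For any fixed query not too near the boundary, Halowalk finds the exact nearest neighbor with probability $1-\delta-3/n$ in time $O(d^5\log^4 n\log(1/\delta))$. For constant $\delta$, the index size and the number of sample queries needed to build it are $n(\log n)^{O(d)}$, and preprocessing is polynomial in that quantity. In this data model, near-linear space and polylogarithmic query time therefore extend to dimension $o(\log n/\log\log n)$.

**Keywords:** nearest neighbor search, comparison oracle, disorder inequality, bichromatic search, log-concave measures

## 1. INTRODUCTION

**Challenge.**
Goyal, Lifshits and Schütze [10] proposed to search a database $S$ of $n$ items using only the order of similarity values. They measured the difficulty by the *disorder constant*, the least $D$ such that
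$$\mathrm{rank}_y(x)\le D\,(\mathrm{rank}_z(x)+\mathrm{rank}_z(y))\quad\text{for all }x,y,z\in S.$$
Their Arwalk algorithm answers a query in time $O(D\log n\log\log n)$ with constant error probability.

For evenly spread points in dimension $d$, however, $D$ is of order $2^d$ [10, Lemma 1]. The guarantee is thus polylogarithmic only for $d=O(\log\log n)$. Later comparison-based algorithms [11, 12, 17, 23] have the same limitation, and lower bounds show that it is unavoidable on worst-case data [16, 23].

Those lower bounds use specially constructed data or queries. They leave open whether the exponential cost must also be paid on data that fill a region of space, when the similarity function is unknown and no coordinates are available. We show that it need not be paid at query time. On the way we address three topics raised in [10]: the behavior of random sets, whether search trees can beat the random walk, and a bichromatic counterpart of the disorder inequality.

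**Combinatorial approach.**
Suppose the search holds an item $z$. The *top list* of the query consists of the items it likes at least as much as $z$. Arwalk looks for the top list inside a neighborhood of $z$ that is about $D$ times larger, and this is the source of its cost.

We instead maintain a close approximation of the top list itself. When $z$ is replaced by a better item, the list shrinks by a constant factor and the relative error grows. The error must then be repaired. Repair is hopeless if the missing part can hide in any of a huge number of disjoint places.

The halo inequality rules this out. It says that each top list has a modest enlargement, its *halo*, in which any similar but noticeably different top list leaves a trace. The trace need only be a small fraction of the difference. This is why the inequality can hold with a constant exponentially smaller than $D$.

**Results.**
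Preprocessing receives $N$ *reference queries* and sorts $S$ for each of them. Theorem 1 turns these rankings into a decision tree. If the halo constant is $L$, a query close to some reference is routed in time $O(L^2\log(nN)\log n)$, with probability at least $1/2$. Independent repetitions reduce the error.

Theorem 2 bounds $L$ for random sets. It has two consequences.

- *Convex preferences.* Fix any $N$ similarity functions on $\mathbb R^d$ with convex upper level sets and null level sets. Draw the items independently from a density within a constant factor of a log-concave one. With high probability over the items, each of the $N$ queries then gets an item of rank $O(d^{3/2}\log(nN))$ in time $O(d^3\log(nN)\log n)$, with probability at least $1/2$ (Corollary 1).
- *Arbitrary norms.* Let the items and the references have densities bounded above and below on a convex body, and let $d\le\log n$. With $N=n(\log n)^{O(d)}$, any fixed interior query gets its exact nearest neighbor in time $O(d^5\log^4n)$, with constant probability (Theorem 3).

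The algorithm sees neither the coordinates nor the similarity function. There are three costs. It needs sample queries. Its preprocessing makes $O(Nn\log n)$ comparisons. For general convex preferences we obtain a small rank, but not rank one.

**Outline.**
Section 2 defines the halo inequality and Section 3 presents Halowalk. Section 4 treats random sets. Section 5 discusses earlier work and open problems.

## 2. COMBINATORIAL FRAMEWORK AND HALO INEQUALITY

Let $\sigma(q,x)$ be the similarity of an item $x\in S$ to a query $q$. The only access to $\sigma$ is to compare $\sigma(q,x)$ with $\sigma(q,y)$, at unit cost. No similarity between two items or between two queries is needed. Ties are broken by a fixed order on $S$. We write $\mathrm{rank}_q(x)\in\{1,\dots,n\}$ for the position of $x$ in the order of $q$.

**DEFINITION 1.** *(top list) The top list of a query $q$ at an item $z$ is*
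$$T_q(z)=\{x\in S:\mathrm{rank}_q(x)\le\mathrm{rank}_q(z)\}.$$
*We write $T_q$ when $z$ is clear.*

One comparison decides whether $x\in T_q(z)$. The following example shows what can go wrong. Split $S$ into $N$ equal blocks. Let query $i$ put block $i$ first and rank all other items in a common order. A comparison that does not touch block $i$ has a predictable outcome, so finding an item of that block takes $\Omega(N)$ comparisons. Here the top lists have a common core and many disjoint private parts. The next definition forbids this pattern.

Let $R$ be a set of $N$ reference queries. Fix $0<\varepsilon\le1/200$, $L\ge1/\varepsilon$ and $k_0\ge10$.

**DEFINITION 2.** *(halo inequality) The set $R$ satisfies the halo inequality with parameters $(\varepsilon,L,k_0)$ if the following holds for every $u\in R$ and $z\in S$ with $|T_u(z)|\ge k_0$. There is a set $H$ with $T_u\subseteq H\subseteq S$ such that every $v\in R$ with*
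$$|T_u\cap T_v|\ge\tfrac14\max(|T_u|,|T_v|)\quad\text{and}\quad|T_v\setminus T_u|\ge\varepsilon|T_u|\tag{1}$$
*satisfies*
$$|(T_v\setminus T_u)\cap H|\ge|H|/L.\tag{2}$$
*We call $H$ a halo and $L$ a halo constant.*

Halos appear only in the analysis. The algorithm never computes them.

**LEMMA 1.** *If $S$ has disorder constant $D$ and $R\subseteq S$, then the halo inequality holds with $L=(8D+1)/\varepsilon$, for every $k_0$.*

PROOF. Let $H$ consist of $T_u$ and all $x$ with $\mathrm{rank}_z(x)\le8D|T_u|$. If $v$ satisfies (1), then $|T_v|\le4|T_u|$. So every $x\in T_v$ has
$$\mathrm{rank}_z(x)\le D(\mathrm{rank}_v(x)+\mathrm{rank}_v(z))\le8D|T_u|.$$
Hence $T_v\subseteq H$. Now (2) follows from $|T_v\setminus T_u|\ge\varepsilon|T_u|$ and $|H|\le(8D+1)|T_u|$. □

Two more notions are needed. The first covers queries that are not references. The second is used only to make the answer exact.

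**DEFINITION 3.** *(close query) A query $q$ is $\xi$-close to $u\in R$ if $|T_q(z)\triangle T_u(z)|\le\xi|T_u(z)|$ for every $z$ with $|T_u(z)|\ge k_0$.*

**DEFINITION 4.** *(tight reference) A reference $u$ is $\lambda$-tight if the following holds for every $z$ with $k_0\le|T_u(z)|\le5k_0$. The union of all lists $T_v(z)$, $v\in R$, with $|T_v\triangle T_u|\le10\varepsilon|T_u|$ has at most $\lambda k_0$ items.*

## 3. NEAREST NEIGHBOR SEARCH IN SETS WITH SMALL HALO CONSTANT

Halowalk works in phases. A phase starts with a set $A$ that approximates the current top list. It first moves to an item $z$ near the middle of $A$. It then compares further items with $z$, until all references that agree with the answers have almost the same top list. As in Arwalk, all random choices are made during preprocessing.

Assume $n>2.5k_0$, since otherwise we can scan $S$. Let
$$P=\lceil2\log_2n\rceil,\qquad M=\lceil80L^2\ln(10PN^2)\rceil,$$
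and let $b$ be the least odd integer with $b\ge50\ln(20P)$. Put
$$h=P(2M+b^2)=O(L^2\log(nN)\log n).$$
The algorithm has one more parameter, $\lambda\ge0$.

**Halowalk algorithm**

*Preprocessing:* Sort $S$ for every reference. Build a tree by calling Phase$(R,S)$. Nodes that receive no reference are not created.

Phase$(V,A)$, where $a=|A|$:

1. *Median node.* Draw $b$ items from $A$, independently and uniformly. For each drawn item $z$ create a child. It receives those $v\in V$ for which $z$ is the median of the sample and
$$0.4a\le|T_v(z)|\le0.7a,\qquad|T_v(z)\setminus A|\le a/20.\tag{3}$$
Continue separately in each child, with $V$ denoting its references.
2. *Test nodes.* Call $\{v,w\}\subseteq V$ a *far pair* if $|T_v\triangle T_w|>4\varepsilon a$. While there is a far pair, choose one uniformly, and choose $x$ uniformly from $T_v\cup T_w$. Split $V$ into two children according to whether a reference has $x$ in its top list, and continue in both. Abandon a branch that still has a far pair after $M$ tests.
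3. When no far pair is left, let $A'=T_v$ for any $v\in V$. If $|A'|>2.5k_0$, call Phase$(V,A')$. Otherwise create a leaf. It stores $\bigcup_{v\in V}T_v$ if this set has at most $\lambda k_0$ items, and only $z$ if not.

*Query processing:*

1. At a median node, find the median $z$ of the sample in the order of $q$ and go to its child.
2. At a test node, compare $x$ with $z$ and go to the corresponding child.
3. At a leaf, return the best stored item. If a child is missing or abandoned, report failure.

**THEOREM 1.** *Let $R$ satisfy the halo inequality with parameters $(\varepsilon,L,k_0)$. Fix a query $q$ that is $\xi$-close to some $u\in R$, where $\xi\le1/(4h)$. With probability at least $1/2$, Halowalk returns an item of rank at most $5k_0$. If $u$ is also $\lambda$-tight, then with probability at least $1/2$ it returns the exact nearest neighbor. The resources are:*

*Index size: $O(N(h+\lambda k_0))$ words.*
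*Preprocessing: $O(Nn\log n)$ comparisons, and time polynomial in $n$, $N$ and $h$.*
*Query time: $O(h+\lambda k_0)$.*

PROOF. Each phase multiplies $|A|$ by at most $0.7$, so a path has at most $P$ phases. Different leaves and abandoned branches hold disjoint sets of references. A median node at which all references are dropped can be charged to those references. So the tree has at most $N$ maximal paths, and the resource bounds follow.

For correctness we first follow the reference $u$ down the tree. Then we show that $q$ is likely to take the same path.

**LEMMA 2.** *At a median node with $u\in V$, the reference $u$ is dropped with probability at most $1/(10P)$.*

PROOF. The ranking of $u$ has an initial segment $I$ with $|I\triangle A|\le a/20$. At the root we take $I=S$. Later we take the top list of $u$ from the previous phase. If $A$ had size $a^-$ in that phase, then $a\ge0.4a^-$, and so $|I\triangle A|\le4\varepsilon a^-\le10\varepsilon a\le a/20$.

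Order $A$ according to $u$. Since $a>25$, a random item has position below $0.4a$ with probability at most $0.4$. The same bound holds for a position above $0.65a$. By Hoeffding's inequality, the sample median $z$ has position in $[0.4a,0.65a]$, except with probability $2e^{-b/50}\le1/(10P)$.

The first $0.95a$ items of $A$ lie in $I$. So in this case $z\in I$ and $T_u(z)\subseteq I$. Hence $|T_u(z)\setminus A|\le a/20$ and $0.4a\le|T_u(z)|\le0.7a$. □

**LEMMA 3.** *At a test node with $u\in V$, the expected fraction of far pairs that do not survive in the child of $u$ is at least $1/(80L^2)$.*

PROOF. We have $|T_u|\ge0.4a>k_0$, so $T_u$ has a halo $H$. Give each item the weight
$$\omega(x)=\frac{\mathbf 1_A(x)+\mathbf 1_{T_u}(x)}{a}+\frac{\mathbf 1_H(x)}{|H|}.$$
The total weight is less than $3$. Since $|H|\ge0.4a$, no item weighs more than $4.5/a$.

Say that $x$ *exposes* a pair $\{v,w\}$ if $x\in T_v\triangle T_u$ or $x\in T_w\triangle T_u$. Testing $x$ removes every pair it exposes from the child of $u$. We claim that for each far pair, the items of $T_v\cup T_w$ that expose it weigh at least $1/L$. Up to exchanging $v$ and $w$, there are three cases.

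- Both $T_v\setminus T_u$ and $T_w\setminus T_u$ have at most $\varepsilon a$ items. Then more than $2\varepsilon a$ items of $T_v\triangle T_w$ lie in $T_u$. They expose the pair and weigh more than $2\varepsilon\ge1/L$.
- We have $|T_v\setminus T_u|>\varepsilon a$ and $|T_v\cap T_u|\ge0.2a$. By (3), condition (1) holds. By (2), the set $(T_v\setminus T_u)\cap H$ weighs at least $1/L$.
- We have $|T_v\cap T_u|<0.2a$. Then $|T_v\setminus T_u|>0.2a$. By (3), more than $0.15a$ of these items lie in $A$, and they weigh more than $0.15\ge1/L$.

Let $\varphi(x)$ be the fraction of far pairs exposed by $x$. Call $x$ *good* if $\varphi(x)\ge1/(6L)$. For a random far pair, the expected weight of exposing items that are not good is
$$\sum_{x\text{ not good}}\omega(x)\varphi(x)\le\frac1{2L}.$$
By the claim, the good items of $T_v\cup T_w$ therefore have expected weight at least $1/(2L)$. Their expected number is at least $a/(9L)$.

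Since $|T_v\cup T_w|\le1.4a$, the tested item is good with probability at least $1/(13L)$. A good item removes at least a $1/(6L)$ fraction of the far pairs. □

After $M$ tests, the expected number of far pairs on the branch of $u$ is at most $N^2e^{-M/(80L^2)}\le1/(10P)$. Combining this with Lemma 2 over all phases, $u$ reaches a leaf with probability at least $4/5$.

**LEMMA 4.** *With probability at least $3/4$, the query $q$ follows $u$ for as long as $u$ stays in the tree.*

PROOF. At a test node, $x$ is uniform in a set of at least $0.4a$ items. The queries $q$ and $u$ give different answers on at most $0.7\xi a$ items. So they part with probability at most $2\xi$.

At a median node with sample $y_1,\dots,y_b$, suppose that $y_i$ is the median for $u$ and that $u$ satisfies (3). If $q$ has a different median, then $y_j\in T_q(y_i)\triangle T_u(y_i)$ for some $j\ne i$. Here $k_0\le|T_u(y_i)|\le0.7a$. For fixed $i$ and $j$, these two conditions hold together with probability at most $\xi$.

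Summing along the path gives at most $P(2M+b^2)\xi=h\xi\le1/4$. □

So with probability at least $1/2$, both $q$ and $u$ reach the same leaf. In its last phase $0.4a\le|A'|\le2.5k_0$. Hence
$$k_0\le|T_u(z)|\le0.7a\le4.375k_0.$$
The leaf stores $z$, and $\mathrm{rank}_q(z)\le(1+\xi)|T_u(z)|\le5k_0$.

Now let $u$ be $\lambda$-tight. Every $v$ at the leaf has $|T_v\triangle T_u|\le4\varepsilon a\le10\varepsilon|T_u|$. So the leaf stores the whole union, which contains $T_u(z)$.

Let $x^*$ be the nearest neighbor of $q$, so that $T_q(x^*)=\{x^*\}$. If $|T_u(x^*)|\ge k_0$, closeness would give $|T_u(x^*)|-1\le\xi|T_u(x^*)|$, which is false. Thus $\mathrm{rank}_u(x^*)<k_0$, and $x^*\in T_u(z)$ is returned. □

**Remark.** Building $\lceil\log_2(1/\delta)\rceil$ independent trees and returning the best answer reduces the error probability to $\delta$.

**Discussion.**

- The query bound counts all work, not only comparisons.
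- Theorem 1 assumes no probability distribution on items or queries.
- The references affect the query time only through $\log N$. Many references cost space,but little time.

## 4. HALO CONSTANT OF RANDOM SETS

In this section $S$ consists of $n$ independent samples from a probability measure $\mu$ on $\mathbb R^d$. Coordinates are used only in the analysis. Hidden constants may depend on a fixed number $\kappa\ge1$, and on nothing else. For a set $G$, put $m(G)=(n-1)\mu(G)$.

**LEMMA 5.** *Suppose that $J$ measurable sets $G_1(z),\dots,G_J(z)$ are assigned to each $z\in\mathbb R^d$ before $S$ is drawn. Let $\Lambda=\ln(2Jn^2)$. With probability at least $1-1/n$, every $G=G_i(z)$ with $z\in S$ satisfies*
$$m(G)/2-4\Lambda\le|S\cap G|\le2m(G)+4\Lambda.\tag{4}$$
*In particular, if either $m(G)$ or $|S\cap G|$ is at least $16\Lambda$, they are within a factor $4$ of each other.*

PROOF. Condition on $z$. The number of other items in $G$ is binomial with mean $m(G)$. By the Chernoff bounds, it lies between $m(G)/2-4\Lambda$ and $2m(G)+3\Lambda$, except with probability $2e^{-\Lambda}$. The item $z$ adds at most $1\le\Lambda$. Take a union bound over the $Jn$ sets. □

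### 4.1 Convex preferences

Call a query $v$ *convex* if, for every real $t$, the set $\{x:\sigma(v,x)\ge t\}$ is convex and $\{x:\sigma(v,x)=t\}$ has volume zero. Examples are nonzero linear scores, negated distances in any norm, and minima of finitely many such functions. No smoothness is required, and different queries may use unrelated functions.

**THEOREM 2.** *Let $\mu$ have a density $f$ with $g/\kappa\le f\le\kappa g$, where $g$ is a log-concave probability density. Let $R$ be a set of $N$ convex queries, fixed before $S$ is drawn, and let $0<\varepsilon\le1/200$. With probability at least $1-1/n$, the halo inequality holds with*
$$L=O\big(d^{3/2}\varepsilon^{-1}\log(1/\varepsilon)\big),\qquad k_0=O(L\log(nN)).$$

PROOF. We use four known facts about a probability measure $\pi$ on $\mathbb R^d$ with a log-concave density $p$.

- (F1) For nonempty convex sets $E,F$ and $0<t<1$, we have $\pi((1-t)E+tF)\ge\pi(E)^{1-t}\pi(F)^t$ [21].
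- (F2) If $\pi$ has mean $0$, then $p(x)\le e^dp(0)$ for all $x$ [7].
- (F3) If $\pi$ has mean $0$ and identity covariance, then $p$ is positive on the Euclidean ball of radius $1/10$ about $0$ [20, Theorem 5.14].
- (F4) If $O$ is a Euclidean ball about $0$ and $s\ge1$, then $1-\pi(sO)\le(1-\pi(O))^{(s+1)/2}$ [19].

Let $\nu$ be the measure with density $g$. Conditioning $\nu$ on a convex set of positive measure gives another log-concave density. We first construct halos in the continuum.

**LEMMA 6.** *Fix $c\ge1$. Every convex set $A$ with $\nu(A)>0$ lies in a convex set $\hat A$ with $\nu(\hat A)\le e^2\nu(A)$ that has the following property. If $B$ is convex and*
$$\nu(A\cap B)\ge\max(\nu(A),\nu(B))/c,\qquad\nu(B\setminus A)\ge\varepsilon\nu(A)/c,\tag{5}$$
*then*
$$\nu((B\setminus A)\cap\hat A)\ge\frac{\gamma\,\varepsilon\,\nu(A)}{d^{3/2}\log(1/\varepsilon)},$$
*where $\gamma>0$ depends only on $c$.*

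PROOF. Choose affine coordinates in which $\nu$ conditioned on $A$ has mean $0$ and identity covariance. Put $\hat A=(1+1/d)A$. By (F3), $A$ contains the Euclidean ball of radius $1/10$ about $0$. In particular $A\subseteq\hat A$.

For $x\in A$, log-concavity along the ray through $x$, followed by (F2), gives
$$g((1+1/d)x)\le g(x)\,\big(g(x)/g(0)\big)^{1/d}\le e\,g(x).$$
Integrating over $A$ yields $\nu(\hat A)\le(1+1/d)^d\,e\,\nu(A)\le e^2\nu(A)$.

Next we truncate $B$. Let $O$ be the Euclidean ball of radius $\sqrt{2cd}$ about $0$. Markov's inequality gives $\nu(A\setminus O)\le\nu(A)/(2c)$. By (5),
$$\nu(A\cap B\cap O)\ge\tfrac12\nu(A\cap B)\ge\max(\nu(A),\nu(B))/(2c).$$
Apply (F4) to $\nu$ conditioned on $B$, with $s=4c\ln(2c^2/\varepsilon)$. Since $\nu(B)\le c\,\nu(A)$, we get
$$\nu(B\setminus sO)\le e^{-s/(4c)}\nu(B)\le\varepsilon\nu(A)/(2c).$$
So the convex sets $F=B\cap sO$ and $E=F\cap A$ satisfy
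$$\nu(E)\ge\nu(A)/(2c),\qquad\nu(F\setminus E)\ge\varepsilon\nu(A)/(2c).\tag{6}$$

Finally we move $E$ slightly towards $F$. Let $r=s\sqrt{2cd}$ and $t=1/(10rd)$, and put $E_t=(1-t)E+tF$. By convexity $E_t\subseteq F$, and so $E_t\cap A\subseteq E$. Since $F\subseteq10rA$, we also have
$$E_t\subseteq(1-t)A+\tfrac1dA\subseteq\hat A.$$
Thus $E_t\setminus E\subseteq(B\setminus A)\cap\hat A$. By (F1),
$$\nu(E_t)-\nu(E)\ge t\,\nu(E)\ln\Big(1+\frac{\nu(F\setminus E)}{\nu(E)}\Big).$$
The function $x\ln(1+y/x)$ is increasing in both variables. So by (6) the right side is at least
$$\frac{t\,\nu(A)\ln(1+\varepsilon)}{2c}\ge\frac{t\,\varepsilon\,\nu(A)}{4c}.$$
The lemma follows because $1/t$ is at most $d^{3/2}\log(1/\varepsilon)$ times a constant depending on $c$. □

We now pass to the sample. Put $A_v=A_v(z)=\{x\in\mathbb R^d:\sigma(v,x)\ge\sigma(v,z)\}$. Almost surely there are no ties, so $T_v(z)=S\cap A_v$. Apply Lemma 5, for all $u,v\in R$, to the sets
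$$A_u,\quad A_u\cap A_v,\quad A_v\setminus A_u,\quad\hat A_u,\quad(A_v\setminus A_u)\cap\hat A_u.$$
(If $\nu(A_u)=0$, take $\hat A_u=A_u$.) Here $\Lambda=O(\log(nN))$.

Let $k=|T_u(z)|\ge k_0$ and take $H=S\cap\hat A_u$. By (4) and Lemma 6, $|H|=O(k)$.

Suppose that $v$ satisfies (1). Each of $A_u$, $A_v$, $A_u\cap A_v$ and $A_v\setminus A_u$ contains at least $\varepsilon k\ge16\Lambda$ items. Lemma 5 and the density bounds then give (5) for $A=A_u$ and $B=A_v$, with $c=64\kappa^2$. By Lemma 6,
$$m\big((A_v\setminus A_u)\cap\hat A_u\big)=\Omega\Big(\frac{\varepsilon k}{d^{3/2}\log(1/\varepsilon)}\Big).$$
This exceeds $16\Lambda$ if the constant in $k_0$ is large enough. So $|(T_v\setminus T_u)\cap H|$ is at least a quarter of it, and (2) follows. □

A reference is $0$-close to itself. Taking $\varepsilon=1/200$ and $\lambda=0$ in Theorem 1 gives the following.

**COROLLARY 1.** *Under the assumptions of Theorem 2, the following holds with probability at least $1-1/n$ over $S$. For each $q\in R$, Halowalk returns an item of rank $O(d^{3/2}\log(nN))$ with probability at least $1/2$. The query time is $O(d^3\log(nN)\log n)$, and the index size is $N$ times this bound.*

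### 4.2 Arbitrary norms

Let $\sigma(q,x)$ be a strictly decreasing function of $\|q-x\|$, for an arbitrary norm on $\mathbb R^d$. Write $B(x,r)$ for the closed balls of this norm. Let $K$ be a convex body. Call a density *regular* if it vanishes outside $K$ and is within a factor $\kappa$ of the uniform density on $K$.

Let $r_0$ be the radius of a ball of volume $\mathrm{vol}(K)/n$, and put $r_1=(\log n)^{10/d}r_0$. Call $q$ *interior* if $B(q,6r_1)\subseteq K$.

**THEOREM 3.** *Let $d\le\log n$, let $n$ exceed a constant depending on $\kappa$, and let $0<\delta\le1/2$. There is $N=n(\log n)^{O(d)}$ for which the following holds. Draw the $n$ items and $N$ references independently from regular densities. For each fixed interior query, Halowalk with $\lceil\log_2(1/\delta)\rceil$ trees returns the exact nearest neighbor with probability at least $1-\delta-3/n$. The algorithm needs to know only $d$ and $\kappa$. The resources are:*

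*Index size: $n(\log n)^{O(d)}\log(1/\delta)$ words.*
*Preprocessing: $n^2(\log n)^{O(d)}$ comparisons, and time polynomial in $N$ for each tree.*
*Query time: $O(d^5\log^4n\log(1/\delta))$.*

PROOF. Set
$$\varepsilon=\frac1{448\kappa^2d},\qquad\xi=\frac1{d^5\log^{5/2}n},\qquad k_0=\lceil d^5\log^4n\rceil,\qquad\lambda=200\kappa^2,$$
$$s=\frac{\xi r_0}{200\kappa^2d},\qquad N=\lceil\kappa\,n\ln n\,(r_0/s)^d\rceil.$$
Then $N=n(\log n)^{O(d)}$ and $\log N=O(\log n\log\log n)$.

The uniform density on $K$ is log-concave, and all queries are convex. So by Theorem 2, except with probability $1/n$, the halo inequality holds with our $\varepsilon$ and $k_0$ and with $L=O(d^{5/2}\log(2d))$. This gives
$$h=O\big(d^5\log^2n\,(\log\log n)^3\big).$$
Hence $\xi\le1/(4h)$ for large $n$, and the resource bounds follow from Theorem 1.

A reference falls in $B(q,s)$ with probability at least $(s/r_0)^d/(\kappa n)$. So, except with probability $1/n$, there is $u\in R$ with $\|u-q\|\le s$. Fix the references and such a $u$. It remains to show that $q$ is $\xi$-close to $u$ and that $u$ is $\lambda$-tight.

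The next two proofs count items in $O(N)$ sets for each $z$. These sets are determined by $q$, $z$ and the references. By Lemma 5, except with probability $1/n$, all of them satisfy (4) with $\Lambda=O(\log n\log\log n)$. For large $n$ we have $\Lambda\le\xi k_0/8$ and $\Lambda\le\varepsilon k_0$.

**LEMMA 7.** *The query $q$ is $\xi$-close to $u$.*

PROOF. Let $k=|T_u(z)|\ge k_0$ and $r=\|q-z\|$. Both $A_q(z)$ and $A_u(z)$ contain $B^-=B(q,r-2s)$ and lie in $B^+=B(q,r+2s)$. So it suffices to count the items in $B^+\setminus B^-$.

The ball $B(q,r_0)$ contains at most $2\kappa+4\Lambda<k_0$ items. Therefore $r+2s>r_0$, and so $r-2s\ge r_0/2$. Since $K$ is convex, shrinking towards $q$ maps $B^+\cap K$ into $B^-\cap K$. Hence
$$\frac{\mathrm{vol}(B^+\cap K)}{\mathrm{vol}(B^-\cap K)}\le\Big(1+\frac{8s}{r_0}\Big)^d\le1+\frac{16sd}{r_0}=1+\frac{0.08\,\xi}{\kappa^2}.$$

By (4), $m(B^-)\le2k+8\Lambda\le3k$. It follows that $m(B^+\setminus B^-)\le0.24\,\xi k$. So $B^+\setminus B^-$ contains at most $0.48\,\xi k+4\Lambda\le\xi k$ items. □

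**LEMMA 8.** *The reference $u$ is $\lambda$-tight.*

PROOF. Let $k=|T_u(z)|$ lie in $[k_0,5k_0]$. Write $A_v(z)=B(v,r_v)$ for $v\in R$. By Lemma 5,
$$k/4\le m(A_u)\le20k_0.$$
For large $n$ we have $m(B(u,r_1))\ge(\log n)^{10}/(2\kappa)>20k_0$. So $r_u<r_1$, and $B(u,5r_u)\subseteq K$.

Suppose $|T_v\triangle T_u|\le10\varepsilon k$. By (4), $m(A_u\triangle A_v)\le28\varepsilon k$. Therefore
$$\mathrm{vol}((A_u\triangle A_v)\cap K)\le\beta\,\mathrm{vol}(A_u),\qquad\text{where }\beta=112\kappa^2\varepsilon=\frac1{4d}.\tag{7}$$

We first bound the radius $r_v$. Put $r=(1+\beta)^{1/d}r_u$, which is less than $2r_u$. Shrink $A_v$ towards its point $z$ to a ball of radius $r'=\min(r_v,2r_u)$. This ball lies in $A_v\cap B(u,5r_u)$, and hence in $A_v\cap K$. By (7) its volume is at most $(1+\beta)\mathrm{vol}(A_u)$. So $r'\le r$, which forces $r_v=r'\le r$.

Next we bound $\Delta=\|u-v\|$. A line parallel to $u-v$ meets $B(u,r)$ in a segment of some length $\ell\le2r$, measured in the norm. It meets $B(u,r)\cap B(v,r)$ in a segment of length $\max(0,\ell-\Delta)$. Both balls contain $z$, so $\Delta\le2r$, and this length is at most $\ell(1-\Delta/(2r))$. Integrating over all such lines and using (7),
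$$(1-\beta)\mathrm{vol}(A_u)\le\mathrm{vol}(A_u\cap A_v)\le\Big(1-\frac\Delta{2r}\Big)(1+\beta)\mathrm{vol}(A_u).$$
Hence $\Delta\le4\beta r=r/d$.

So every such $A_v$ lies in the single ball $G=B(u,(1+1/d)r)$. Its volume is at most $e(1+\beta)\mathrm{vol}(A_u)\le4\,\mathrm{vol}(A_u)$. Thus $m(G)\le80\kappa^2k_0$, and by (4) it contains at most $200\kappa^2k_0$ items. □

Theorem 1 and the remark after it complete the proof. □

**Remark.** If $K$ is not too thin, almost all of it is interior. Suppose $K$ contains a ball of volume $\rho^{-d}\mathrm{vol}(K)$. Put $t=6\rho\,(\log^{10}n/n)^{1/d}$. If $t<1$, shrinking $K$ by the factor $1-t$ towards the center of that ball produces only interior points. So the other points make up at most a fraction $dt$ of the volume. This fraction tends to zero when $\rho\le(\log n)^{O(1)}$ and $d=o(\log n/\log\log n)$. In that range, for constant $\delta$, the index has size $n^{1+o(1)}$.

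**Remark.** Neither convexity nor an assumption on the data can simply be dropped. The block example of Section 2 can be realized on uniform data in dimension one, with non-convex queries. For the second point, take $S=\{0,1\}^d$ with the $\ell_\infty$ norm, and let the query be a vertex. All other vertices are tied, so $\Omega(2^d)$ comparisons are needed (compare [18]).

## 5. RELATED WORK AND OPEN PROBLEMS

**Related work.**
The framework, and the plan of reducing the rank by a constant factor in each phase, come from [10]. Lifshits and Zhang [17] obtained deterministic query time $O(D^4\log n)$ with near-linear preprocessing. Tschopp et al. [23] gave randomized algorithms, and a lower bound polynomial in $D$ for zero-error search on a particular space. Rank cover trees [12] and comparison trees [11] are analyzed through expansion rates in the style of Karger and Ruhl [15]. These results need no sample queries and allow non-random data, but their query bounds are exponential in $d$ in the setting of Theorem 3.

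The same is true of recent black-box methods that read distance values [8]. Krauthgamer and Lee [16] proved that doubling dimension $O(\log\log n)$ is necessary for efficient black-box search with approximation factor close to one. Their queries may be any points consistent with the triangle inequality, whereas ours lie in the same normed space as the data.

Polynomial dependence on the dimension is known when coordinates are available. Kane et al. [14] and Cohen-Addad et al. [5] treat linear functions of known vectors with bounded precision. Comparison-based convex optimization [13] chooses its own evaluation points. Chumbalov et al. [3] study search with hidden features and support their method for that setting by experiments. We know of no earlier polynomial bound for an unknown norm with hidden coordinates.

Several of our ingredients are borrowed. Clarkson [4] built a nearest neighbor index from sample queries. Measuring progress by the number of surviving far pairs comes from Dasgupta's splitting index [6]; see also [9, 22]. In that language, Lemma 3 turns a halo into a splitting bound. Lemma 6 is an isoperimetric argument of the kind used for random walks in convex bodies [19]. Related uses of convexity to find informative observations appear in active learning of halfspaces [1] and in bandit convex optimization [2].

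**Next steps.**

**Exact answers for convex preferences.** Can the rank in Corollary 1 be reduced to one, with query time still polynomial in $d$ and $\log(nN)$? Our halo captures only a small part of a difference between two lists. When the lists are very short, that part may contain no item.

**Preprocessing.** Can the index of Theorem 3 be built in time $n(\log n)^{O(d)}$? Can it be built from the database alone?

**Space.** Can the factor $(\log n)^{O(d)}$ be replaced by $2^{O(d)}$?

**Curved spaces.** Is the halo constant polynomial in $d$ for uniform samples from manifolds of nonnegative Ricci curvature? An analogue of (F1) holds there, but balls need not be convex.

**Real data.** We have made no experiments. The expected fraction of far pairs removed by a test can be estimated from sample rankings, and it would be useful to measure it on text collections.
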